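\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}

\title[Weak phase retrieval for nonvanishing vectors]{Weak phase retrieval for vectors\\ with no zero coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{42C15, 94A12, 05B35}
\keywords{Hilbert space frames, Phase retrieval, Weak phase retrieval, Nonvanishing signals, Complement property}

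\begin{abstract}
Phase retrieval in $\RR^n$ takes $2n-1$ vectors, and weak phase retrieval is known to save at most one of them. We show that for signals with no zero coordinates the saving is proportional to $n$. (1) An explicit frame of $\lceil 5n/3\rceil-1$ vectors recovers every such signal, with a stability bound independent of $n$. (2) For $n\ge3$, no family of fewer than $\lfloor 3n/2\rfloor$ vectors recovers even the signs of all such signals. (3) The least number of orthogonal projections recovering these signals is exactly $n+1$ in $\RR^n$ and exactly $2n$ in $\CC^n$. (4) The least number of vectors recovering all signals outside $h$ suitably chosen hyperplanes of $\RR^n$ is $n+(1+o(1))n/\log_2(h/n)$ when $h/n\to\infty$ and $\log h=o(n)$. The last result describes the passage between the classical counts $2n-1$ for all signals and $n+1$ for almost all signals.
\end{abstract}

\maketitle

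\section{Introduction}

Frames are the redundant counterparts of bases, and redundancy is what allows a signal to be recovered from the absolute values of its coefficients. Balan, Casazza and Edidin \cite{BCE} found the two basic counts for this problem in $\RR^n$. It takes $2n-1$ vectors to recover every signal up to sign, and $n+1$ vectors to recover almost every signal (see also \cite{FMNW}). The second count has a price: a full spark frame of $n+1$ vectors fails on exponentially many hyperplanes.

Weak phase retrieval \cite{BCNT,BCGJT} asks only for the signs of the coordinates and disregards the coordinates which vanish. The authors of \cite{BCGJT} explain that they had hoped to do it with $n+1$ vectors, but found that $2n-2$ are necessary. Casazza and Akrami \cite{CA} then described the pairs of signals which a weak phase retrievable frame can confuse. In Section 6 of their paper they also consider whether two vectors, orthogonal to the two parts of a partition of the frame, can have a zero coordinate in common.

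Our starting point is the case in which such vectors \emph{always} have a zero coordinate in common. These turn out to be exactly the frames which recover every signal with no zero coordinates. Nonvanishing of a signal, or of its Fourier transform, is a standard hypothesis in phase retrieval (e.g., \cite{CESV,ESMBC}), but we know of no earlier result showing that it allows fewer than $2n-2$ real vectors. Let $\mu(n)$ be the least number of vectors which determine the signs of all such signals. We prove
\begin{equation}\label{main}
\left\lfloor \frac{3n}{2}\right\rfloor\ \le\ \mu(n)\ \le\ \left\lceil\frac{5n}{3}\right\rceil-1\qquad(n\ge3).
\end{equation}
So disregarding the signals which have a zero coordinate saves a fixed proportion of the measurements. It does not bring the count down to $n+1$ for vectors, but we show that it does for projections. The two sides of \eqref{main} agree for $n=3,4,6$. We have not determined the exact constant between $3/2$ and $5/3$. When the number of excluded hyperplanes is large compared with $n$, we do obtain the sharp constant.

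Section 2 contains notation and the known results that we use. In Section 3 we classify the families doing weak phase retrieval on nonvanishing vectors. The upper bound in \eqref{main} is proved in Section 4, and the lower bound, with a complex analogue, in Section 5. Section 6 gives the sharp asymptotic count for many hyperplanes. Section 7 treats projections.

\section{Preliminaries}

Throughout, $\FF$ is $\RR$ or $\CC$, $n\ge2$, and $[m]=\{1,\dots,m\}$. The canonical basis of $\FF^n$ is $\{e_j\}_{j=1}^n$, and $x(j)=\ip{x}{e_j}$. For a family $\{x_i\}_{i=1}^m$ and $I\subset[m]$ we write
\[
X_I=\spn\{x_i\}_{i\in I},\qquad X_\emptyset=\{0\}.
\]
The family is a \textbf{frame} if $X_{[m]}=\FF^n$. Two vectors $x,y$ have the \textbf{same measurements} if $|\ip{x}{x_i}|=|\ip{y}{x_i}|$ for all $i$. For orthogonal projections $\{P_i\}_{i=1}^m$ this means $\|P_ix\|=\|P_iy\|$ for all $i$, as in \cite{CCPW}.

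\begin{definition}[\cite{BCNT}]
Vectors $x,y\in\FF^n$ \textbf{weakly have the same phase} if, for some unimodular $\theta\in\FF$, we have $x(j)/|x(j)|=\theta\, y(j)/|y(j)|$ whenever $x(j)y(j)\neq0$.
\end{definition}

\begin{definition}
Let $\Omega\subset\FF^n$. A family of vectors or projections does \textbf{phase retrieval on $\Omega$} if any $x,y\in\Omega$ with the same measurements satisfy $x=\theta y$ for some $|\theta|=1$. It does \textbf{weak phase retrieval on $\Omega$} if any such $x,y$ weakly have the same phase.
\end{definition}

The usual notions correspond to $\Omega=\FF^n$. For nonzero vectors $f_1,\dots,f_h$, where $h\ge1$ and repetitions are allowed, put
\[
\Omega(f_1,\dots,f_h)=\{x:\ip{x}{f_j}\ne0\text{ for all }j\in[h]\}.
\]
The elements of $\FF^n_*=\Omega(e_1,\dots,e_n)$ are the \textbf{nonvanishing} vectors.

\begin{definition}
We denote by $\mu(n)$ the least number of vectors doing weak phase retrieval on $\RR^n_*$. We denote by $m(n,h)$ the least number of vectors in $\RR^n$ doing phase retrieval on some set $\Omega(f_1,\dots,f_h)$.
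\end{definition}

We often use that a vector space over $\FF$ is not a finite union of proper subspaces. In Section 6 we need Hall's marriage theorem and two more classical results.

\begin{theorem}[Rado--Horn \cite{H,R}]\label{RH}
A finite family of vectors $\{c_i\}_{i\in S}$ can be partitioned into $r$ linearly independent sets if and only if $|S'|\le r\dim\spn\{c_i\}_{i\in S'}$ for every $S'\subset S$.
\end{theorem}

\begin{theorem}[Local lemma \cite{EL}]\label{LLL}
Suppose that each of finitely many events has probability at most $p<1$, and is mutually independent of all the others with at most $d$ exceptions. If $4pd\le1$, then with positive probability none of the events occurs.
\end{theorem}

\section{Classifying Weak Phase Retrieval on Nonvanishing Vectors}

We begin with the form which the complement property of \cite{BCE} takes when some hyperplanes are excluded.

\begin{proposition}\label{crit}
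Let $\{x_i\}_{i=1}^m$ be vectors in $\RR^n$ and let $\Omega=\Omega(f_1,\dots,f_h)$. The following are equivalent:
\begin{enumerate}
\item The family does phase retrieval on $\Omega$.
\item Whenever $X_I\ne\RR^n$ and $X_{I^c}\ne\RR^n$, some $f_j$ lies in $X_I\cap X_{I^c}$.
\item If $x\in\Omega$ and $y\in\RR^n$ have the same measurements, then $y=\pm x$.
\end{enumerate}
\end{proposition}

\begin{proof}
$(1)\Rightarrow(2)$: Suppose (2) fails for $I$. Then $U=X_I^\perp$ and $V=X_{I^c}^\perp$ are nonzero, and none of the functionals $(u,v)\mapsto\ip{u\pm v}{f_j}$ vanishes on all of $U\times V$. Choose $(u,v)$ outside their kernels with $u\ne0\ne v$. The vectors $u+v$ and $u-v$ lie in $\Omega$ and have the same measurements, but $u+v\ne\pm(u-v)$.

$(2)\Rightarrow(3)$: Suppose $y\ne\pm x$, and put $I=\{i:\ip{x}{x_i}=\ip{y}{x_i}\}$. Then
\begin{equation}\label{perp}
0\ne x-y\perp X_I\qquad\text{and}\qquad 0\ne x+y\perp X_{I^c}.
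\end{equation}
By (2), some $f_j$ is orthogonal to both $x-y$ and $x+y$. Hence $x\notin\Omega$.

$(3)\Rightarrow(1)$ is immediate.
\end{proof}

Taking $I=\emptyset$ in (2) shows that such a family is a frame.

For the weak notion there is one more possibility. It is the disjoint support condition of \cite{BCGJT,CA}.

\begin{theorem}\label{class}
Let $\{x_i\}_{i=1}^m$ be vectors in $\RR^n$. The following are equivalent:
\begin{enumerate}
\item The family does weak phase retrieval on $\RR^n_*$.
\item Whenever $X_I\ne\RR^n$ and $X_{I^c}\ne\RR^n$, one of the following holds:
\begin{enumerate}
\item $X_I\cap X_{I^c}$ contains a canonical basis vector.
\item $X_I$ and $X_{I^c}$ are hyperplanes, and their unit normals $u,v$ satisfy $|u(j)|=|v(j)|$ for all $j$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
$(1)\Rightarrow(2)$: Assume (a) fails, and let $U=X_I^\perp$, $V=X_{I^c}^\perp$. For a dense set of $(u,v)\in U\times V$, both $u+v$ and $u-v$ are nonvanishing. They have the same measurements, so the numbers $u(j)^2-v(j)^2$ all have one sign. By continuity,
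\[
\bigl(u(j)^2-v(j)^2\bigr)\bigl(u(l)^2-v(l)^2\bigr)\ge0
\]
for all $j,l$ and all $(u,v)\in U\times V$. If $\|u\|=\|v\|=1$, the numbers $u(j)^2-v(j)^2$ add up to zero, so they all vanish. In particular $U$ and $V$ contain only finitely many unit vectors. Hence they are lines, and (b) holds.

$(2)\Rightarrow(1)$: Let $x,y\in\RR^n_*$ have the same measurements. We may assume $y\ne\pm x$, and choose $I$ as in \eqref{perp}. Since $x$ is nonvanishing, (a) fails. So $x-y=2au$ and $x+y=2bv$, with $u,v$ as in (b). Then $x(j)y(j)=(b^2-a^2)u(j)^2$ has the same sign for all $j$.
\end{proof}

Condition (b) requires $m\ge2n-2$. Comparing with Proposition \ref{crit} gives:

\begin{corollary}\label{same}
If $m\le2n-3$ vectors do weak phase retrieval on $\RR^n_*$, then they do phase retrieval on $\RR^n_*$.
\end{corollary}

\begin{example}
The bound $2n-3$ cannot be raised. The $2n-2$ vectors $e_1\pm e_j$, $2\le j\le n$, determine all the products $x(1)x(j)$, so they do weak phase retrieval on $\RR^n_*$. But $(1,2,\dots,2)$ and $(2,1,\dots,1)$ have the same measurements.
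\end{example}

The non-density theorem of \cite{CA} for $2n-2$ vectors persists for our weaker requirement. Thus any saving has to come from special frames.

\begin{corollary}\label{thin}
For $m\le2n-2$, the families of $m$ vectors doing weak phase retrieval on $\RR^n_*$ lie in a proper algebraic subset of $(\RR^n)^m$.
\end{corollary}

\begin{proof}
First let $m=2n-2$, and let $u,v$ be the cross products of the first and the last $n-1$ vectors. The polynomial
\[
\bigl(u(1)^2v(2)^2-u(2)^2v(1)^2\bigr)\prod_{j=1}^nu(j)
\]
is not identically zero. Where it is nonzero, (a) and (b) both fail for $I=[n-1]$. For smaller $m$, adjoining vectors preserves weak phase retrieval on $\RR^n_*$. So we fix the last $2n-2-m$ vectors in such a way that the polynomial remains nonzero in the first $m$.
\end{proof}

\section{A Frame with Fewer than $5n/3$ Vectors}

The building block consists of the four vectors
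\[
t_1=(1,1,1),\quad t_2=(1,-1,-1),\quad t_3=(-1,1,-1),\quad t_4=(-1,-1,1).
\]
Up to signs, this is the weak phase retrievable frame for $\RR^3$ used in \cite{BCGJT,CA}. It saves one vector over phase retrieval. We show that for nonvanishing signals this saving can be repeated once for every three coordinates. The relations which matter are
\begin{equation}\label{tetra}
t_1+t_2=2e_1=-(t_3+t_4),\quad t_1+t_3=2e_2=-(t_2+t_4),\quad t_1+t_4=2e_3=-(t_2+t_3).
\end{equation}

Write $n=3g+r$ with $0\le r\le2$. Divide $[n]$ into consecutive blocks, $g$ of size three and $r$ of size one. Let $\Phi_n$ consist of
\begin{itemize}
\item a copy of $t_1,\dots,t_4$ supported on each block of size three,
\item the vector $e_j$ for each block $\{j\}$,
\item the vector $e_a+e_{a+1}$ whenever $a$ and $a+1$ lie in different blocks.
\end{itemize}
The number of vectors is
\[
4g+r+(g+r-1)=2n-1-\lfloor n/3\rfloor=\lceil 5n/3\rceil-1 .
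\]

\begin{theorem}\label{upper}
The frame $\Phi_n$ does phase retrieval on $\RR^n_*$. More precisely, let $\delta\ge0$ and $x,y\in\RR^n$ satisfy
\[
\min_j|x(j)|>\tfrac32\delta\qquad\text{and}\qquad
\bigl|\,|\ip{x}{\varphi}|-|\ip{y}{\varphi}|\,\bigr|\le\delta\quad\text{for all }\varphi\in\Phi_n.
\]
Then $\|y-\theta x\|_\infty\le\delta$ for some $\theta=\pm1$. In particular, $y$ and $\theta x$ have the same signs.
\end{theorem}

\begin{proof}
We first find a suitable sign on each block. On a block of size one this is clear. On a block of size three, choose signs $\epsilon_i$ with
\[
|\ip{y-\epsilon_ix}{t_i}|\le\delta,\qquad i=1,\dots,4.
\]
Suppose two of them are positive and two are negative. By \eqref{tetra}, there is a coordinate $j$ with $|y(j)-x(j)|\le\delta$ and $|y(j)+x(j)|\le\delta$. This gives $|x(j)|\le\delta$, contrary to the assumption. So three of the $\epsilon_i$ have a common value $\theta$. The pairwise sums of the corresponding three vectors are $\pm2e_1,\pm2e_2,\pm2e_3$. Hence $|y(j)-\theta x(j)|\le\delta$ throughout the block.

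Now let $a$ and $b=a+1$ lie in different blocks, and suppose these blocks received opposite signs. Then $|y(a)+y(b)|$ is within $2\delta$ of $|x(a)-x(b)|$. It is also within $\delta$ of $|x(a)+x(b)|$. Therefore
\[
2\min\{|x(a)|,|x(b)|\}=\bigl|\,|x(a)+x(b)|-|x(a)-x(b)|\,\bigr|\le3\delta,
\]
which is again impossible. So all blocks received the same sign.
\end{proof}

\begin{example}
The nine columns of
\[
\begin{bmatrix}
1&1&-1&-1&0&0&0&0&0\\
1&-1&1&-1&0&0&0&0&0\\
1&-1&-1&1&1&0&0&0&0\\
0&0&0&0&1&1&1&-1&-1\\
0&0&0&0&0&1&-1&1&-1\\
0&0&0&0&0&1&-1&-1&1
\end{bmatrix}
\]
determine every nonvanishing vector in $\RR^6$ up to sign. By Corollary \ref{thin}, a generic family needs eleven vectors for this. We will see that no family of eight vectors can do it.
\end{example}

\begin{remark}
Reconstruction from exact measurements takes $O(n)$ operations. On each block of size three, attach signs to the four measured numbers so that they add up to zero, and read off the coordinates from \eqref{tetra}. Then use the vectors $e_a+e_{a+1}$ to align the blocks from left to right.
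\end{remark}

\section{At Least $\lfloor 3n/2\rfloor$ Vectors are Necessary}

The usual lower bounds start from a signal orthogonal to $n-1$ of the frame vectors. That argument is not available here, since all such signals may have a zero coordinate. We will show that some nonvanishing signal is still orthogonal to $\lfloor n/2\rfloor$ of the frame vectors.

The first step is to produce two vectors which share \emph{no} zero measurement. The proof adapts the argument by which Grasegger, Legersk\'y and Schicho \cite[Theorem 3.1]{GLS} obtain an edge coloring from a flexible planar linkage.

\begin{lemma}\label{split}
Let $L$ be a vector space of dimension $r$ over $\FF$, and let $\ell_1,\dots,\ell_h$ be nonzero linear functionals on $L$, where $1\le h\le2r-2$. Then there are nonzero $u,v\in L$ such that, for every $j$, exactly one of $\ell_j(u)$ and $\ell_j(v)$ is zero.
\end{lemma}

\begin{proof}
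If the $\ell_j$ all vanish at some $v\ne0$, take any $u$ outside their kernels. So assume that they span the dual space. Identify $L$ with $\FF^r$, and regard the $\ell_j$ as functionals on $\CC^r$. After rescaling them, we may assume that $\ell_j(w)=1$ for some $w\in L$ and all $j$. Consider
\[
Y=\{(p,q)\in\CC^r\times\CC^r:\ \ell_1(p)=1,\ \ \ell_j(p)\ell_j(q)=1\text{ for all }j\in[h]\}.
\]
This algebraic set contains $(w,w)$, and it is defined by $h+1\le2r-1$ equations in $2r$ unknowns. So it has positive dimension, and a complex affine algebraic set of positive dimension is unbounded.

The set $Y$ is invariant under interchanging $p$ and $q$. Hence there are $(p_N,q_N)\in Y$ with $\|p_N\|\to\infty$. Passing to a subsequence, we may assume that each $|\ell_j(p_N)|$ has a limit in $[0,\infty]$. Let $A$ be the set of $j$ for which this limit is finite, and let $B=[h]\setminus A$. Then $1\in A$, and $B\ne\emptyset$ because the $\ell_j$ span the dual space.

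Every linear combination of $\{\ell_i\}_{i\in A}$ is bounded on $(p_N)$. So no $\ell_j$ with $j\in B$ is such a combination. Since $\ell_j(q_N)=1/\ell_j(p_N)$, we have $\ell_j(q_N)\to0$ exactly when $j\in B$. So no $\ell_j$ with $j\in A$ is a linear combination of $\{\ell_i\}_{i\in B}$.

Now return to $L$. No $\ell_j$ with $j\in B$ vanishes identically on $\bigcap_{i\in A}\ker\ell_i$. So this subspace contains a vector $u$ with $\ell_j(u)\ne0$ for all $j\in B$. Interchanging $A$ and $B$ gives $v$. Both vectors are nonzero, as $A$ and $B$ are nonempty.
\end{proof}

Applied to the frame itself, the lemma shows that a frame containing the canonical basis saves nothing. Compare \cite[Section 4]{CA}.

\begin{corollary}
Let $x_1,\dots,x_m\in\RR^n$ be nonzero, with $m\le2n-2$. Then the family fails phase retrieval on $\Omega(x_1,\dots,x_m)$. If it contains $e_1,\dots,e_n$, it also fails weak phase retrieval on $\RR^n_*$.
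\end{corollary}

\begin{proof}
Take $\ell_i=\ip{\cdot}{x_i}$ in Lemma \ref{split}. Then $u+v$ and $u-v$ have the same measurements, all nonzero, and they do not agree up to sign. In the second case the supports of $u$ and $v$ are nonempty and complementary, so $u\pm v$ are nonvanishing and do not weakly have the same phase.
\end{proof}

For a general frame we apply the lemma to the excluded hyperplanes instead. We do so on a subspace where they account for all of the measurements.

\begin{proposition}\label{dich}
Let $x_1,\dots,x_m\in\FF^n$, and let $f_1,\dots,f_h\in\FF^n$ be nonzero. At least one of the following holds:
\begin{enumerate}
\item There is an $I\subset[m]$ with $|I|\ge n-\lceil h/2\rceil$ such that $X_I$ contains no $f_j$.
\item There are nonzero $u,v$ such that $\ip{u}{x_i}\ip{v}{x_i}=0$ for every $i$, and exactly one of $\ip{u}{f_j}$, $\ip{v}{f_j}$ is zero for every $j$.
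\end{enumerate}
\end{proposition}

\begin{proof}
Choose $I\subset[m]$ maximal such that $X_I$ contains no $f_j$. Let $L=X_I^\perp$ and $r=\dim L$. Since $|I|\ge n-r$, we have (1) if $r\le\lceil h/2\rceil$.

Otherwise $h\le2r-2$. The functionals $\ip{\cdot}{f_j}$ are nonzero on $L$, so Lemma \ref{split} provides nonzero $u,v\in L$ satisfying the condition on the $f_j$ in (2). For $i\in I$ both vectors are orthogonal to $x_i$. For $i\notin I$, maximality gives a $j$ with $f_j\in X_{I\cup\{i\}}\setminus X_I$. Hence $x_i\in X_I+\spn\{f_j\}$. Whichever of $u,v$ is orthogonal to $f_j$ is then orthogonal to $x_i$.
\end{proof}

\begin{theorem}\label{lower}
If $m$ vectors in $\RR^n$ do phase retrieval on $\Omega(f_1,\dots,f_h)$, then
\[
m\ge2n-\lceil h/2\rceil .
\]
\end{theorem}

\begin{proof}
In case (2) of Proposition \ref{dich}, the vectors $u\pm v$ lie in $\Omega(f_1,\dots,f_h)$, have the same measurements, and do not agree up to sign. So case (1) holds. The subspace $X_I$ is proper and contains no $f_j$, so $X_{I^c}=\RR^n$ by Proposition \ref{crit}. Thus $m=|I|+|I^c|\ge(n-\lceil h/2\rceil)+n$.
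\end{proof}

We can now prove \eqref{main}.

\begin{theorem}\label{mainthm}
For $n\ge3$, $\mu(n)$ is also the least number of vectors doing phase retrieval on $\RR^n_*$, and
\[
\lfloor 3n/2\rfloor\le\mu(n)\le\lceil 5n/3\rceil-1 .
\]
\end{theorem}

\begin{proof}
Let $p(n)$ be the least number of vectors doing phase retrieval on $\RR^n_*$. Theorem \ref{upper} gives $\mu(n)\le p(n)\le\lceil5n/3\rceil-1\le2n-2$. If $\mu(n)=2n-2$, this forces $\mu(n)=p(n)$. If $\mu(n)\le2n-3$, the same equality follows from Corollary \ref{same}. Finally, Theorem \ref{lower} with $h=n$ gives $p(n)\ge\lfloor3n/2\rfloor$.
\end{proof}

\begin{remark}
In particular $\mu(3)=4$, $\mu(4)=6$ and $\mu(6)=9$. Two families doing phase retrieval on $\RR^a_*$ and $\RR^b_*$ can be joined by the single vector $e_a+e_{a+1}$, as in Section 4. So $p(n)+1$ is subadditive, and $\mu(n)/n$ converges to a number in $[3/2,5/3]$. We expect that $\Phi_n$ is optimal for all $n\ge3$, but we have no proof of this.
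\end{remark}

In the complex case we combine Proposition \ref{dich} with Finkelstein's count of the measurements which do not annihilate a given signal \cite{F}. An extra step is needed because only the phases are to be recovered.

\begin{theorem}\label{complex}
The least number of vectors doing weak phase retrieval on $\CC^n_*$ is at least $\lfloor5n/2\rfloor-2$ and at most $3n-3$.
\end{theorem}

\begin{proof}
The vectors $e_1+\omega e_j$, with $\omega^3=1$ and $2\le j\le n$, determine every $x(1)\overline{x(j)}$ by polarization. This proves the upper bound.

Let $\{x_i\}_{i=1}^m$ do weak phase retrieval on $\CC^n_*$, and apply Proposition \ref{dich} with $f_j=e_j$. In case (2), $u$ and $v$ have nonempty complementary supports, and the pair $u\pm v$ contradicts the assumption. So there are a set $I$ with $|I|\ge\lfloor n/2\rfloor$ and a nonvanishing $x\perp X_I$. The real vector space
\[
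K=\bigl\{y\in\CC^n:\operatorname{Re}\bigl(\ip{y}{x_i}\overline{\ip{x}{x_i}}\bigr)=0\text{ for all }i\bigr\}
\]
has dimension at least $2n-|I^c|$, and it contains $\mathrm ix$, where $\mathrm i=\sqrt{-1}$.

Let $y\in K$ and $\tau_j=y(j)/x(j)$. For small real $t$, the vectors $x\pm ty$ are nonvanishing and have the same measurements. Hence
\[
\arg\frac{1+t\tau_j}{1-t\tau_j}=2t\operatorname{Im}\tau_j+\frac23t^3\operatorname{Im}(\tau_j^3)+\cdots
\]
is independent of $j$. So are $\operatorname{Im}\tau_j$ and $\operatorname{Im}(\tau_j^3)$.

Suppose $y(1)=0$. Then all $\tau_j$ are real. Applying the same conclusion to $y+\mathrm ix$, we find that $\operatorname{Im}((\tau_j+\mathrm i)^3)=3\tau_j^2-1$ is independent of $j$, and so $y=0$. Thus $y\mapsto y(1)$ is injective on $K$, and $\dim_\RR K\le2$. It follows that $|I^c|\ge2n-2$ and $m\ge\lfloor5n/2\rfloor-2$.
\end{proof}

\section{Phase Retrieval Outside Many Hyperplanes}

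We now let the number of excluded hyperplanes vary. As long as $h\le n$, each vector saved costs between two and three hyperplanes.

\begin{corollary}
For $1\le h\le n$,
\[
2n-\lceil h/2\rceil\le m(n,h)\le2n-1-\lfloor h/3\rfloor .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{lower}. For the upper bound, use $\Phi_h$ on the first $h$ coordinates, with $\Phi_1=\{e_1\}$, and adjoin $e_j$ and $e_1+e_j$ for each $j>h$. On $\Omega(e_1,\dots,e_h)$ the first $h$ coordinates are determined up to a common sign. The additional vectors determine $x(1)x(j)$ for $j>h$.
\end{proof}

For large $h$ we can determine $m(n,h)-n$ asymptotically. The lower bound rests on the following estimate.

\begin{proposition}\label{many}
Suppose that $n+k$ vectors in $\RR^n$ do phase retrieval on $\Omega(f_1,\dots,f_h)$. Then $k\ge1$, and for every integer $q\ge1$,
\[
h\ge\bigl(n-(q+1)k\bigr)\frac{2^{q-2}}{q}.
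\]
\end{proposition}

\begin{proof}
The family spans $\RR^n$. Condition (2) of Proposition \ref{crit} is preserved when one invertible operator is applied to all the $x_i$ and $f_j$. So we may assume $x_i=e_i$ for $i\le n$. Let $c_1,\dots,c_n\in\RR^k$ be the columns of the matrix with rows $x_{n+1},\dots,x_{n+k}$, and let $T_j\subset[n]$ be the support of $f_j$.

\vskip7pt
\noindent\textbf{Step 1}: \emph{If $R\subsetneq[n]$ and $\{c_i\}_{i\in R}$ is linearly dependent, there are $j\in[h]$ and $\xi\in\RR^k$ with}
\begin{equation}\label{witness}
T_j\subset R\qquad\text{and}\qquad f_j(i)=\ip{\xi}{c_i}\quad\text{for all }i\in R.
\end{equation}

The space $X_R=\spn\{e_i\}_{i\in R}$ is proper. A linear dependence among $\{c_i\}_{i\in R}$ is a nonzero vector supported in $R$ and orthogonal to all the other frame vectors, so these do not span either. By Proposition \ref{crit}, some $f_j$ lies in both spans. This is \eqref{witness}.

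If some $c_i$ were zero, then $R=\{i\}$ would give $f_j=0$. So all $c_i$ are nonzero, and in particular $k\ge1$.

\vskip7pt
Let $D=\lfloor2^{q-2}/q\rfloor$. We will prove the following.

\vskip7pt
\noindent\textbf{Claim}: \emph{If $S\subset[n-1]$ and $|S|\ge(q+1)k$, there is a $z\in S$ such that $z\in T_j\subset S$ for more than $D$ indices $j$.}

\vskip7pt
The claim implies the proposition. Indeed, we may assume $n>(q+1)k$. Start from $S=[n-1]$ and remove such an element $z$, a total of $n-(q+1)k$ times. Each removal accounts for more than $2^{q-2}/q$ indices $j$, and no index is counted twice. So suppose that the claim fails for some $S$.

\vskip7pt
\noindent\textbf{Step 2}: \emph{There are disjoint sets $Z,Y_1,\dots,Y_q\subset S$, each of which indexes a basis of the same nonzero subspace $G\subset\RR^k$.}

Choose a minimal nonempty $S'\subset S$ with $|S'|\ge(q+1)\dim G$, where $G=\spn\{c_i\}_{i\in S'}$. Such a set exists because $S$ qualifies, and $G\ne\{0\}$ by Step 1. By minimality $|S'|=(q+1)\dim G$, and Theorem \ref{RH} applies to $S'$ with $r=q+1$. Each of the resulting $q+1$ independent sets must have $\dim G$ elements.

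\vskip7pt
Let $J$ be the set of $j$ with $T_j\subset S$ and $T_j\cap Z\ne\emptyset$. For $j\in J$, let $\xi_j$ be the unique vector in $G$ with
\[
\ip{\xi_j}{c_z}=f_j(z)\qquad\text{for all }z\in Z.
\]
It is nonzero.

\vskip7pt
\noindent\textbf{Step 3}: \emph{For each $a\in[q]$ there is a map $\pi_a:J\to Y_a$, taking no value more than $D$ times, such that $\ip{\xi_j}{c_{\pi_a(j)}}\ne0$ for all $j\in J$.}

Let $J'\subset J$, let $\Xi=\spn\{\xi_j\}_{j\in J'}$, and let $N$ be the set of $y\in Y_a$ for which $c_y$ is not orthogonal to $\Xi$. Since $Y_a$ indexes a basis of $G$, we have $\dim\Xi\le|N|$. Since $Z$ also does, there is a $Z'\subset Z$ with $|Z'|=\dim\Xi$ such that no nonzero vector of $\Xi$ is orthogonal to all of $\{c_z\}_{z\in Z'}$. Therefore $T_j$ meets $Z'$ for every $j\in J'$. As the claim fails for $S$,
\[
|J'|\le D|Z'|\le D|N|.
\]
Hall's theorem, applied with $D$ copies of each element of $Y_a$, gives $\pi_a$.

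\vskip7pt
\noindent\textbf{Step 4}: \emph{A set $R$ contradicting Step 1.}

Let $Y=Y_1\cup\dots\cup Y_q$. Form $R$ by taking all of $Z$, and each element of $Y$ independently with probability $1/2$. For $j\in J$, let $\mathcal B_j$ be the event that
\[
\pi_a(j)\in R\iff\pi_a(j)\in T_j\qquad\text{for all }a\in[q].
\]
Also fix $q$ elements of $Y$, and let $\mathcal B_0$ be the event that none of them is in $R$. Each event has probability $2^{-q}$ and is determined by $q$ of the independent choices. Each choice is involved in at most $D+1$ events. So Theorem \ref{LLL} applies with $d=qD$, and there is an $R$ for which none of the events occurs.

Since $\mathcal B_0$ does not occur, $R$ properly contains $Z$, and $\{c_i\}_{i\in R}$ is dependent. Also $n\notin R$. Take $j$ and $\xi$ as in \eqref{witness}. Replacing $\xi$ by its projection onto $G$, we may assume $\xi\in G$. As $f_j\ne0$, we have $\xi\ne0$. Hence $T_j$ meets $Z$, so that $j\in J$ and $\xi=\xi_j$.

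Let $a\in[q]$ and $y=\pi_a(j)$. If $y\in R$, then $f_j(y)=\ip{\xi_j}{c_y}\ne0$, so $y\in T_j$. Conversely $T_j\subset R$. Thus $\mathcal B_j$ occurs, and this contradiction proves the claim.
\end{proof}

\begin{theorem}\label{law}
Let $h\ge8n$ and $\lambda=\log_2(h/n)$. Then
\[
\frac{n}{\lambda+2\log_2\lambda+10}\ \le\ m(n,h)-n\ \le\ \frac{n}{\lambda-2}+1 .
\]
In particular, if $h/n\to\infty$ and $\log h=o(n)$, then
\[
m(n,h)=n+(1+o(1))\frac{n}{\log_2(h/n)} .
\]
\end{theorem}

\begin{proof}
For the upper bound let $q=\lfloor\lambda\rfloor-1$ and $k=\lceil(n-1)/q\rceil$. Cover $[n]$ by sets $C_1,\dots,C_k$, each containing $1$ and having at most $q+1$ elements. Take the canonical basis together with the $k$ vectors $\sum_{i\in C_b}e_i$. Exclude the hyperplanes $\sum_{i\in T}x(i)=0$, where $T$ is a nonempty subset of some $C_b$. There are at most $n2^{q+1}\le h$ of them.

Suppose $x$ lies on none of these hyperplanes and $y$ has the same measurements. Then $y(i)=\epsilon_ix(i)$ for some signs $\epsilon_i$. For each $b$ there is a sign $\sigma$ with
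\[
\sum_{i\in C_b}(\epsilon_i-\sigma)x(i)=0 .
\]
So the coordinates of $x$ add up to zero over $\{i\in C_b:\epsilon_i\ne\sigma\}$, and this set must be empty. Since $1\in C_b$ for every $b$, we get $y=\epsilon_1x$. Hence $m(n,h)-n\le k\le n/(\lambda-2)+1$.

For the lower bound let $k=m(n,h)-n$, $t=n/k$ and $t_0=\lambda+2\log_2\lambda+10$. We must show that $t\le t_0$, so we may assume $t\ge3$. Proposition \ref{many} with $q=\lfloor t\rfloor-2$ gives
\[
h\ge k\,\frac{2^{q-2}}{q}\ge n\,\frac{2^{t-5}}{t^2},\qquad\text{that is,}\qquad t-2\log_2t\le\lambda+5 .
\]
The left side of the last inequality is increasing for $t\ge3$. For $\lambda\ge3$ we have $t_0<2^{5/2}\lambda$, and therefore $t_0-2\log_2t_0>\lambda+5$. Hence $t<t_0$.
\end{proof}

\section{Projections}

With projections of higher rank, the count $n+1$ hoped for in \cite{BCGJT} is attained on nonvanishing vectors. For the lower bound we follow the degree argument which Xu \cite{X} used for almost everywhere phase retrieval.

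\begin{theorem}\label{proj}
The least number of orthogonal projections doing phase retrieval on $\FF^n_*$ is $n+1$ if $\FF=\RR$, and $2n$ if $\FF=\CC$.
\end{theorem}

\begin{proof}
We first construct the projections. Let $E_j=e_je_j^*$, and for $1\le j<n$ let
\[
S_j(\omega)=\omega\, e_je_{j+1}^*+\overline\omega\, e_{j+1}e_j^* .
\]
Here $\omega\in\{\pm1\}$ in the real case and $\omega\in\{\pm1,\pm\mathrm i\}$ in the complex case. Put
\[
(A,B)=\begin{cases}(\mathrm{Id},\ \mathrm{Id}+E_1-E_n)&\text{if $n$ is even},\\
(\mathrm{Id}-E_n,\ \mathrm{Id}+E_1)&\text{if $n$ is odd}.\end{cases}
\]
For all choices of the $\omega_j$, consider the operators
\[
\frac12\Bigl(A+\sum_{j\text{ odd}}S_j(\omega_j)\Bigr)\qquad\text{and}\qquad
\frac12\Bigl(B+\sum_{j\text{ even}}S_j(\omega_j)\Bigr).
\]
They are block diagonal, with blocks $(0)$, $(1)$ and $\frac12\left(\begin{smallmatrix}1&\omega\\ \overline\omega&1\end{smallmatrix}\right)$, so they are orthogonal projections. Changing the sign of one $\omega_j$ at a time shows that their real span equals the real span $\mathcal M$ of $A$, $B$ and all the $S_j(\omega)$. The dimension of $\mathcal M$ is $n+1$ in the real case and $2n$ in the complex case. Choose a basis of $\mathcal M$ from among these projections.

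Let $x\in\FF^n_*$, and let $y$ have the same measurements. Then $\ip{Tx}{x}=\ip{Ty}{y}$ for every $T\in\mathcal M$. The operators $S_j(\omega)$ give
\[
y(j)\overline{y(j+1)}=x(j)\overline{x(j+1)}\ne0\qquad(1\le j<n).
\]
So there is a $\theta\ne0$ with $y(j)=\theta x(j)$ for odd $j$ and $y(j)=x(j)/\overline\theta$ for even $j$. This is the reciprocal scaling which appears in the classification of \cite{CA}. With $s=|\theta|^2$, the operator $B-A$ gives
\begin{align*}
s|x(1)|^2-s^{-1}|x(n)|^2&=|x(1)|^2-|x(n)|^2&&\text{if $n$ is even},\\
s|x(1)|^2+s|x(n)|^2&=|x(1)|^2+|x(n)|^2&&\text{if $n$ is odd}.
\end{align*}
In both cases the left side is strictly increasing in $s$. Hence $s=1$ and $y=\theta x$.

For the lower bound, let $M$ be the projective space of $\FF^n$ and let $d$ be its real dimension, so that $d=n-1$ or $d=2n-2$. Suppose that $P_1,\dots,P_{d+1}$ do phase retrieval on $\FF^n_*$, where some $P_i$ may be zero. They have no common null vector $w\ne0$. Otherwise, for a nonvanishing $x$ not parallel to $w$ and small $t>0$, the pair $x\pm tw$ would violate phase retrieval. So
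\[
g([x])=\frac{(\|P_1x\|^2,\dots,\|P_dx\|^2)}{\sum_{i=1}^{d+1}\|P_ix\|^2}
\]
defines a smooth map $g:M\to\RR^d$. If $g([x])=g([y])$, then a multiple of $y$ has the same measurements as $x$. Thus $g$ is injective on the open set $M_*$ of lines spanned by nonvanishing vectors.

By invariance of domain, $g(M_*)$ is open, while $g(M\setminus M_*)$ has measure zero. By Sard's theorem, $g$ has a regular value with exactly one preimage. So its degree modulo $2$ is one \cite[\S4]{M}. But $M$ is compact, so $g$ is not onto and this degree is zero. Hence at least $d+2$ projections are needed.
\end{proof}

\begin{remark}
The lower bound uses only that the complement of $\FF^n_*$ is a closed set of measure zero. So for projections, recovering all nonvanishing signals costs no more than recovering the signals outside any finite union of hyperplanes. For vectors, $n+1$ real or $2n$ complex measurements recover almost every signal \cite{BCE,F}, and Theorems \ref{mainthm} and \ref{complex} show that recovering all nonvanishing signals costs at least $\lfloor n/2\rfloor-2$ more.
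\end{remark}

\begin{thebibliography}{99}

\bibitem{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem{BCGJT} S. Botelho-Andrade, P. G. Casazza, D. Ghoreishi, S. Jose and J. C. Tremain, \emph{Weak phase retrieval and phaseless reconstruction}, arXiv:1612.08018.

\bibitem{BCNT} S. Botelho-Andrade, P. G. Casazza, H. V. Nguyen and J. C. Tremain, \emph{Phase retrieval versus phaseless reconstruction}, J. Math. Anal. Appl. \textbf{436} (2016), 131--137.

\bibitem{CCPW} J. Cahill, P. G. Casazza, J. Peterson and L. Woodland, \emph{Phase retrieval by projections}, arXiv:1305.6226.

\bibitem{CESV} E. J. Cand\`es, Y. C. Eldar, T. Strohmer and V. Voroninski, \emph{Phase retrieval via matrix completion}, SIAM J. Imaging Sci. \textbf{6} (2013), 199--225.

\bibitem{CA} P. G. Casazza and F. Akrami, \emph{Classifying weak phase retrieval}, arXiv:2301.03520.

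\bibitem{ESMBC} Y. C. Eldar, P. Sidorenko, D. G. Mixon, S. Barel and O. Cohen, \emph{Sparse phase retrieval from short-time Fourier measurements}, IEEE Signal Process. Lett. \textbf{22} (2015), 638--642.

\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz, \emph{Problems and results on 3-chromatic hypergraphs and some related questions}, in: Infinite and Finite Sets, Vol. II, North-Holland, 1975, 609--627.

\bibitem{FMNW} M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, \emph{Phase retrieval from very few measurements}, Linear Algebra Appl. \textbf{449} (2014), 475--499.

\bibitem{F} J. Finkelstein, \emph{Pure-state informationally complete and ``really'' complete measurements}, Phys. Rev. A \textbf{70} (2004), 052107.

\bibitem{GLS} G. Grasegger, J. Legersk\'y and J. Schicho, \emph{Graphs with flexible labelings}, Discrete Comput. Geom. \textbf{62} (2019), 461--480.

\bibitem{H} A. Horn, \emph{A characterization of unions of linearly independent sets}, J. London Math. Soc. \textbf{30} (1955), 494--496.

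\bibitem{M} J. W. Milnor, \emph{Topology from the Differentiable Viewpoint}, Princeton University Press, 1997.

\bibitem{R} R. Rado, \emph{A combinatorial theorem on vector spaces}, J. London Math. Soc. \textbf{37} (1962), 351--353.

\bibitem{X} Z. Xu, \emph{The minimum number of measurements for almost-everywhere complex phase retrieval}, arXiv:2608.15003.

\end{thebibliography}

\end{document}
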